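\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hp}{\widehat{\varphi}}

\begin{document}

\title{On Hartman's theorem for differences of evenly convex functions: validity in the plane and facial obstructions in higher dimensions}
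\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hartman proved that, on an open or closed convex subset of $\R^n$, a function which is locally a difference of continuous convex functions is globally such a difference. We study this principle for lower semicontinuous convex components, which on an evenly convex domain are exactly the evenly convex ones. It holds on every convex subset of the plane. It fails, even for a $C^1$ function, on every $\sigma$-compact convex set with uncountably many noncompact faces or uncountably many pairwise skew faces. Examples include the second-order cone and a convex body in $\R^3$. These are the only obstructions for convex semialgebraic sets of dimension at most four, and for solution sets of finitely many convex polynomial inequalities in any dimension. For semialgebraic sets of dimension five they are not the only ones.
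\end{abstract}

\noindent\textbf{AMS classification:} 26B25, 52A20, 90C26, 14P10

\section{Introduction}
\label{sec:1}

A DC problem asks for the minimum of a difference $g-h$ of two convex functions. Its theory is written in terms of the components $g$ and $h$, which are usually taken proper and lower semicontinuous; see \cite{TA1997}. For instance, Hiriart-Urruty \cite{HU1989} showed that a point $\overline{x}$ where both are finite is a global minimizer if and only if
\[
\partial_\varepsilon h(\overline{x})\subseteq\partial_\varepsilon g(\overline{x})\quad\text{for all }\varepsilon\geq0.
\]
Fajardo and Vidal \cite{FV2025} obtained necessary conditions of this type for \emph{eDC problems}, whose components are evenly convex. This larger class of functions \cite{RVP2011} allows strict inequality constraints and has its own conjugation scheme \cite{MLVP2011}. All these global conditions require one decomposition valid on the whole feasible set, so one has to know when such a decomposition exists.

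The classical answer is due to Hartman \cite{H1959}: on an open or closed convex subset of $\R^n$, it suffices to find a decomposition near each point. Kopeck\'a and Mal\'y \cite{KM1990} showed that this fails in $\ell_2$. Vesel\'y and Zaj\'i\v{c}ek developed Hartman's construction in normed spaces \cite{VZ2009} and studied related extension problems \cite{VZ2010}. A survey is given in \cite{BB2011}.

Those results concern \emph{continuous} components. On open sets and on polyhedra every finite lower semicontinuous convex function is continuous \cite[Sect.~10]{R1970}, but already on a closed disc it may be unbounded. Hartman's theorem therefore does not cover the components admitted in \cite{HU1989,TA1997,FV2025}. To our knowledge, its validity for them has not been settled, even on compact domains.

We say that a convex set $C\subseteq\R^n$ has the \emph{Hartman property} if every function which is locally a difference of finite lower semicontinuous convex functions on $C$ is globally such a difference. Two faces of the same dimension $d$ are \emph{skew} if no affine subspace of dimension $d+1$ contains both. We prove the following.
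\begin{enumerate}
\item[1)] Every convex subset of the plane has the Hartman property.
\item[2)] Let $C$ be $\sigma$-compact, with uncountably many noncompact faces or uncountably many pairwise skew faces. Then some $C^1$ function has a decomposition near every point of $C$, but is not a difference of any two finite convex functions on $C$. This happens for second-order cones and for some compact sets in every dimension $n\geq3$.
\item[3)] Let $C$ be semialgebraic of dimension at most four, or the solution set of finitely many weak or strict convex polynomial inequalities in any dimension. Then $C$ has the Hartman property if and only if it has finitely many noncompact faces and no infinite family of pairwise skew faces. This equivalence fails for a compact semialgebraic set of dimension five.
\end{enumerate}

Section \ref{sec:2} collects the background. Section \ref{sec:3} characterizes the Hartman property of an arbitrary convex set by the existence of convex majorants. Section \ref{sec:4} proves statement 2), and Section \ref{sec:5} proves statements 1) and 3). Section \ref{sec:6} discusses what remains open.

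\section{Preliminaries}
\label{sec:2}

Throughout, $C\subseteq\R^n$ is nonempty and convex. We write $\conv$, $\aff$, $\cl$ and $\ri$ for convex hull, affine hull, closure and relative interior. The set $\cone A$ is the convex cone generated by $A$, including $0$. We denote by $\E(C)$ the set of convex functions $C\to\R$ which are lower semicontinuous (lsc) relative to $C$. They are continuous on every segment and bounded on every polytope contained in $C$. Any convex $g:C\to\R$ has an affine minorant, and its largest lsc minorant $\cl g$ on $C$ belongs to $\E(C)$.

A set is \emph{evenly convex}, or e-convex, if it is an intersection of open half-spaces. A function is e-convex if its epigraph is. A proper function is e-convex if and only if it is convex and lsc on the e-convex hull of its domain \cite{RVP2011}. Hence, when $C$ is e-convex, $\E(C)$ consists exactly of the e-convex functions with domain $C$. This explains the following terminology, which we use for every convex $C$.

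\begin{definition}
A function $f:C\to\R$ is \emph{eDC} if $f=g-h$ with $g,h\in\E(C)$. It is \emph{locally eDC} if each $x\in C$ has an open convex neighbourhood $N$ such that $f$ is eDC on $C\cap N$. The set $C$ has the \emph{Hartman property} if every locally eDC function on $C$ is eDC.
\end{definition}

We call $\Phi$ a \emph{control} of $f$ on $C$ if $\Phi+f$ and $\Phi-f$ belong to $\E(C)$. A function is eDC exactly when it has a control. Every control lies in $\E(C)$, and after adding a continuous convex function we may assume $\Phi\geq|f|$.

Faces are nonempty and $C$ is one of them. The face having $x\in C$ in its relative interior is
\begin{equation}\label{eq:face}
F_x=\{y\in C: x+\varepsilon(x-y)\in C\text{ for some }\varepsilon>0\}.
\end{equation}
If $F$ is a face, then $C\cap\aff F=F$, the set $C\setminus F$ is convex, and any face meeting $\ri F$ contains $F$; see \cite[Sect.~18]{R1970}. There are at most countably many faces of dimension $\dim C-1$, because their relative interiors are disjoint open subsets of the relative boundary of $C$.

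We identify $\R^n$ with the hyperplane $\{1\}\times\R^n$ of $\R^{n+1}$. Let $W_F$ be the linear span of a face $F$ in $\R^{n+1}$, and let $\pi_F$ be the orthogonal projection onto $W_F^\perp$. Two faces $F,F'$ of equal dimension are skew exactly when $\dim\pi_F(W_{F'})\geq2$. If $G\subseteq C\setminus F$ is compact, then $0\notin\pi_F(\conv G)$, and therefore
\begin{equation}\label{eq:pointed}
\cone\pi_F(G)\ \text{ is closed and contains no line.}
\end{equation}

We use the following facts on semialgebraic sets \cite{BCR1998,vdD1998}. Such a set is a finite disjoint union of connected semialgebraic analytic manifolds. In particular it is $\sigma$-compact, and it is finite if it is countable. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is continuous on each member of some finite semialgebraic partition of its domain. By Hardt's theorem, a continuous semialgebraic map is a trivial bundle over each member of some finite semialgebraic partition of its image. By \eqref{eq:face}, if $C$ is semialgebraic, the spans $W_F$ of its faces of a given dimension form a semialgebraic subset of a Grassmannian. The same holds for its compact faces.

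For comparison, we state the classical result.

\begin{theorem}[{\cite{H1959}}]
Let $C$ be open or closed. If $f:C\to\R$ is a difference of continuous convex functions near each point of $C$, then it is a difference of two continuous convex functions on $C$.
\end{theorem}

\section{First properties of locally eDC functions}
\label{sec:3}

We call $w:C\to\R$ \emph{locally majorized} if each $x\in C$ has an open convex neighbourhood $N_x$ and a nonnegative $\varphi_x\in\E(C\cap N_x)$ with $w\leq\varphi_x$ on $C\cap N_x$.

The following notation is attached to any such family $(N_x,\varphi_x)$. Let $U=\bigcup_x N_x$. Using a compact exhaustion of $U$, choose open cubes $Q_1,Q_2,\dots$ with three properties: the concentric cubes $\frac12Q_i$ cover $U$, the cubes $2Q_i$ form a locally finite family in $U$, and $\cl(2Q_i)\subseteq N_{x_i}$ for some $x_i$. Put
\[
\varphi_i=\varphi_{x_i},\qquad \hp(y)=\max\{\varphi_i(y):y\in2Q_i\}\quad(y\in C).
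\]
The function $\hp$ is lsc, locally majorized, and bounded on every polytope contained in $C$.

The next lemma, and the summation in the theorem after it, adapt Hartman's construction \cite{H1959,VZ2009} to discontinuous functions.

\begin{lemma}\label{lem:ext}
Let $A$ be convex, $\rho\in\E(A)$, $M>0$, and $\Phi\in\E(\{\rho<2\})$ with $0\leq\Phi\leq M$. Define $\widetilde\Phi=\max\{\Phi,2M(\rho-1)\}$ on $\{\rho<2\}$ and $\widetilde\Phi=2M(\rho-1)$ elsewhere. Then $\widetilde\Phi\in\E(A)$, and $\widetilde\Phi=\Phi$ on $\{\rho\leq1\}$.
\end{lemma}
\begin{proof}
We have $\widetilde\Phi=2M(\rho-1)$ on $\{\rho>3/2\}$. Since $\rho$ is continuous on segments, $\widetilde\Phi$ is locally convex on each segment, hence convex. The set $\{\widetilde\Phi\leq c\}$ equals $\{\rho\leq1+c/(2M)\}$ if $c\geq M$, and equals the part of that set where $\Phi\leq c$ if $c<M$. In both cases it is closed in $A$.
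\end{proof}

\begin{theorem}\label{th:major}
A convex set $C$ has the Hartman property if and only if every locally majorized function on $C$ has a finite convex majorant on $C$.
\end{theorem}
\begin{proof}
Assume the Hartman property and let $w$ be locally majorized. Take a smooth partition of unity $(\chi_i)$ on $U$ subordinate to $(Q_i)$, and put $f=\sum_i\chi_i\varphi_i\geq w$. Locally, $\chi_i$ is a difference of nonnegative continuous convex functions. For such a function $a$, the identity $2a\varphi_i=(a+\varphi_i)^2-a^2-\varphi_i^2$ shows that $a\varphi_i$ is eDC. So $f$ is locally eDC, and hence $f=g-h$ with $g,h\in\E(C)$. Subtracting from $g$ an affine minorant of $h$ gives a convex majorant of $w$.

Conversely, let $f$ have local controls $\varphi_x\geq|f|$. The function
\[
w(y)=\hp(y)+|y|+1/\dist(y,\R^n\setminus U),
\]
whose last term is $0$ if $U=\R^n$, is lsc and locally majorized. Taking the lsc hull of a convex majorant, we get $\Theta\in\E(C)$ with $\Theta\geq w$.

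Fix an integer $k\geq-1$. The convex set $D=\{\Theta<k+3\}$ is relatively compact in $U$, so finitely many $Q_i$ cover it. Moreover, $\varphi_i\leq k+3$ on $D\cap2Q_i$. Apply Lemma \ref{lem:ext} on $D$ to each of these $\varphi_i$, with $\rho$ the gauge of $Q_i$ about its centre, and let $\Phi_k$ be the sum of the extensions. The functions $\Phi_k\pm f$ are convex and lsc on each $D\cap Q_i$, hence on $D$. Thus $\Phi_k$ is a control of $f$ on $D$, with $|f|\leq\Phi_k\leq M_k$ for some $M_k>0$.

Now apply the lemma on $C$ to $\Phi_k$, with $\rho=\Theta-k-1$, and set
\[
\Psi_k=\max\{0,\widetilde\Phi_k+M_k(\Theta-k)\},\qquad\Phi=\Theta+\sum_{k\geq-1}\Psi_k.
\]
Since $\Psi_k=0$ on $\{\Theta\leq k-1\}$, both $\Phi$ and $\Phi-\Psi_k$ belong to $\E(C)$. On $\{\Theta\leq k+2\}$ we have
\begin{equation}\label{eq:zone}
\Psi_k\leq\Phi_k+M_k(\Theta-k)^+,\quad\text{with equality where }\Theta\geq k.
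\end{equation}
The sets $\{k<\Theta<k+2\}$ induce an open cover of each segment in $C$. So \eqref{eq:zone} shows that $\Phi\pm f$ are convex, and also that $\Phi\pm f\geq\Theta$.

Finally, let $y_m\to y$ in $C$ with $(\Phi+f)(y_m)\leq c$. Along a subsequence, $k\leq\Theta(y_m)\leq k+2$ for a fixed $k$, and then $\Theta(y)\leq k+2$. By \eqref{eq:zone}, $(\Psi_k+f)(y)\leq\liminf_m(\Psi_k+f)(y_m)$. Since $\Phi-\Psi_k$ is lsc, $(\Phi+f)(y)\leq c$. The same argument applies to $\Phi-f$, so $\Phi$ is a control of $f$.
\end{proof}

We will build majorants by checking sequences. Given $A\subseteq C$, a \emph{test sequence over $A$} is a sequence of convex combinations
\[
y_m=\sum_{l=1}^{s}\lambda_{ml}u_{ml},\qquad u_{ml}\in A,
\]
where $s$ is fixed, $u_{ml}\to u_l\in\R^n$ and $\lambda_{ml}\to\lambda_l>0$ for every $l$.

\begin{lemma}\label{lem:test}
Let $w$ be locally majorized, with $U$, $Q_i$ and $\varphi_i$ as above. Let $A_1\subseteq A_2\subseteq\dots\subseteq C$ be such that the sets $D_k=\conv A_k$ cover $C$ and are relatively compact in $U$. Suppose that, for all $i$ and $k$, no test sequence over $A_k$ with limit in $Q_i$ satisfies $\varphi_i(y_m)\to+\infty$. Then $w$ has a finite convex majorant on $C$.
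\end{lemma}
\begin{proof}
We first show that $\varphi_i$ is bounded on $D_k\cap\frac12Q_i$. Otherwise, by Carath\'eodory's theorem, there are convex combinations $y_m=\sum_{l=0}^n\lambda_{ml}u_{ml}$ of points of $A_k$, with convergent weights and points, such that $y_m\to y\in Q_i$ and $\varphi_i(y_m)\to+\infty$. Let $J$ be the set of indices with positive limit weight, and let $y'_m$ be the normalized sum over $J$. For $l\notin J$ put $z_{ml}=(1-t)y'_m+tu_{ml}$, with $t>0$ fixed and small. Then $(y'_m)$ and each $(z_{ml})_m$ are test sequences with limit in $Q_i$. For large $m$,
\[
y_m=y'_m+\sum_{l\notin J}\frac{\lambda_{ml}}{t}(z_{ml}-y'_m)
\]
is a convex combination of them. So $\varphi_i\to+\infty$ along a subsequence of one of them, a contradiction.

Choose nonincreasing $\delta_k>0$ and increasing integers $i_k$ such that every ball of radius $\delta_k$ centred in $D_k$ lies in some $\frac12Q_i$ with $i\leq i_k$. Let $b_k\geq0$ bound $\varphi_i$ on $D_k\cap\frac12Q_i$ for all $i\leq i_k$. Take $\varepsilon_k\in(0,1]$ with $\varepsilon_k\operatorname{diam}D_k<\delta_k$, and put $\tau_k=2^{-k}\varepsilon_k$. Define
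\[
\Theta(y)=\inf\sum_k\lambda_kb_k/\tau_k,
\]
the infimum being over finite convex combinations $y=\sum_k\lambda_ky_k$ with $y_k\in D_k$. This function is finite and convex on $C$.

Given such a combination, let $K$ be the largest index with $\lambda_K\geq\tau_K$, which exists because finite sums of the $\tau_k$ are less than $1$. Let $z\in D_K$ be the normalized sum over $k\leq K$. For $k>K$, the point $z_k=z+\varepsilon_k(y_k-z)$ lies in $D_k$ and within $\delta_K$ of $z$. Moreover, $y=z+\sum_{k>K}(\lambda_k/\varepsilon_k)(z_k-z)$ is a convex combination. Hence, for a suitable $i\leq i_K$,
\[
w(y)\leq\varphi_i(y)\leq b_K+\sum_{k>K}\lambda_kb_k/\varepsilon_k\leq\sum_k\lambda_kb_k/\tau_k.
\]
Thus $w\leq\Theta$.
\end{proof}

\section{Facial obstructions to a global decomposition}
\label{sec:4}

The following theorem rests on Baire's theorem. A global lsc control must be uniformly bounded on the central parts of many nearby faces, and convexity spreads this bound to certain chords. We choose chords on which local controls need not be bounded.

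\begin{theorem}\label{th:obstruction}
Let $C\subseteq\R^n$ be convex and $\sigma$-compact. Suppose that $C$ has
\begin{enumerate}
\item[a)] uncountably many noncompact faces, or
\item[b)] an uncountable family of pairwise skew faces.
\end{enumerate}
Then there is $f\in C^1(\R^n)$ which is locally eDC on $C$ and is not a difference of two finite convex functions on $C$.
\end{theorem}
\begin{proof}
\emph{Step 1: normalization.} Let $\F$ be an uncountable family as in a) or b). Let $E_1\subseteq E_2\subseteq\cdots$ be compact convex sets with union $C$, and let $B_r$ be the closed ball of radius $r$ about the origin of $\R^n$. Each face contains a simplex of its own dimension, and this simplex lies in some $E_k$. There are only countably many dimensions, indices and rational balls. So, after passing to an uncountable subfamily, translating and rescaling, all $F\in\F$ have the same dimension $d$, meet $\inte B_{1/2}$, and satisfy
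\begin{equation}\label{eq:ball}
\aff F\cap B_4\subseteq F\cap E_{k_0}
\end{equation}
for a fixed $k_0$. In particular, $F\cap B_1$ is a compact subset of $\ri F$, and it misses the other members of $\F$.

In case a), fix a point $q_F\notin F$ in the closure of $F$ in the compact metric space $\R^n\cup\{\infty\}$. Since $F$ is closed in $C$, we have $q_F\notin C$. In case b), put $q_F=\infty$. The map $F\mapsto(W_F,q_F)$ makes $\F$ a separable metric space. We restrict $\F$ to a small neighbourhood of a condensation point. Then a fixed affine subspace $T$ of dimension $n-d$ meets each $\aff F$ in a single point $x_F\in\inte B_{1/2}$.

\emph{Step 2: a selection property.} There is a nonempty $\mathcal G\subseteq\F$ such that, for each $F\in\mathcal G$ and each compact $G\subseteq C\setminus F$, every neighbourhood of $F$ contains some $F'\in\mathcal G$ with
\begin{equation}\label{eq:select}
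\pi_F(x_{F'})\notin\cone\pi_F(G).
\end{equation}
To see this, consider the sets $\{F\in O:\eta(x_F)\leq c\}$, where $O$ belongs to a countable base of $\F$, $\eta$ is a rational linear form and $c\in\R$. Remove from $\F$ those sets of this form which are countable, and call the remainder $\mathcal G$. For fixed $O$ and $\eta$ the sets increase with $c$, so only countably many faces are removed.

Let $F\in\mathcal G$. As $\pi_F$ is injective on $T-T$, \eqref{eq:pointed} shows that the closed cone $\{e\in T-T:\pi_F(e)\in\cone\pi_F(G)\}$ contains no line. So some rational $\eta$ is positive on all its nonzero elements. Every neighbourhood of $F$ contains uncountably many $F'$ with $\eta(x_{F'}-x_F)\leq0$. Any such $F'\in\mathcal G\setminus\{F\}$ satisfies \eqref{eq:select}.

\emph{Step 3: a sequence of half-spaces.} Fix $\sigma:\{1,2,\dots\}\to\{0,1,\dots\}$ with $\sigma(j)<j$, taking each value infinitely often. Starting from any $F_0\in\mathcal G$, we construct distinct faces $F_j\in\mathcal G$ and affine functions $\ell_j$ for $j\geq1$. Once $F_i$ is chosen, we attach to it a point $z_i\in F_i$ and an open ball $V_i\ni z_i$. In case a), $z_i$ is within $1/(i+1)$ of $q_{F_i}$ in $\R^n\cup\{\infty\}$, and $V_i$ has centre $z_i$ and radius $1/(i+1)$. In case b), $z_i=x_{F_i}$ and $V_i=\inte B_{1/2}$.

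At stage $j$, put $F=F_{\sigma(j)}$ and
\[
G_j=\{y\in E_j:\dist(y,\aff F)\geq1/j\}\cup\bigcup_{i<j,\ i\neq\sigma(j)}(F_i\cap B_1).
\]
This is a compact subset of $C\setminus F$. In case a), also choose an open set $O_j\subseteq\R^n\cup\{\infty\}$ which contains $q_{F_0},\dots,q_{F_{j-1}}$ and whose closure misses $E_j$. Select $F_j$ within $1/j$ of $F$, satisfying \eqref{eq:select} for $G_j$, and such that
\begin{equation}\label{eq:open}
q_{F_j}\in O_1\cap\dots\cap O_j\ \text{ in case a)},\qquad
\ell_1,\dots,\ell_{j-1}<0\text{ on }F_j\cap B_1\ \text{ in case b)}.
\end{equation}
This is possible because \eqref{eq:open} is an open condition which, by induction, $F$ itself satisfies. By \eqref{eq:select}, $F_j$ differs from the previous faces.

In case a), put $S_j=\cone\pi_F(G_j)$. In case b), put $S_j=\cone\pi_F(G_j\cup(F_j\cap B_1))$. We claim that there is
\[
v_j\in F_j\cap B_2\quad\text{with}\quad\pi_F(v_j)\notin S_j.
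\]
In case a), take $v_j=x_{F_j}$. In case b), suppose that there is no such point. For each $y\in F_j\cap B_1$, the cone $S_j$ then contains a neighbourhood of $\pi_F(y)$ in $\pi_F(W_{F_j})$. This space has dimension at least two, so $\pi_F(y)$ lies on no extreme ray of $S_j$. By \eqref{eq:pointed}, $S_j$ is generated by its extreme rays, and each of them contains one of the given generators. Hence $S_j=\cone\pi_F(G_j)$, which contradicts \eqref{eq:select}.

By separation, there is a linear form $\mu_j$ on $\R^{n+1}$ with $\mu_j\leq0$ on $\pi_F^{-1}(S_j)$ and $\mu_j(v_j)>0$. It vanishes on $W_F$. Choose $p_j\in V_{\sigma(j)}$ on the open segment from $z_{\sigma(j)}$ to $v_j$, and put $\ell_j=\mu_j-\mu_j(p_j)/2$. Then $\ell_j(p_j)>0$, while $\ell_j<0$ on $F\cup G_j$. In case b), also $\ell_j<0$ on $F_j\cap B_1$. This completes the induction.

The construction has the following property.
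\begin{quote}
$(*)$ Each $x\in C$ has a bounded open convex neighbourhood $N$ such that, with $J=\{j:V_{\sigma(j)}\cap N\neq\emptyset\}$, each $y\in C\cap N$ satisfies $\ell_j(y)>0$ for only finitely many $j\in J$.
\end{quote}
In case a), every $q_{F_i}$ lies in every $O_j$, so the sequence $(q_{F_i})$ has no cluster point in $C$. We can therefore choose $N$ meeting only finitely many $V_i$. For a fixed $i$, either $y\in F_i$, or $y\in G_j$ for all large $j$ with $\sigma(j)=i$. This gives $(*)$.

In case b), if $x\notin\inte B_1$, take $N$ disjoint from $B_{1/2}$. Otherwise take $N=\inte B_1$, and let $y\in C\cap N$. If $\inf_i\dist(y,\aff F_i)>0$, then $y\in G_j$ for all large $j$. If this infimum is zero, $y$ lies in the closure of $\bigcup_i(F_i\cap B_1)$, where every $\ell_j$ is nonpositive. Again $(*)$ holds.

\emph{Step 4: the function.} Let $\gamma_j(t)=(1-t)z_{\sigma(j)}+tv_j$, and take $\tau_j\in(0,1/2)$ with $p_j\in\gamma_j((\tau_j,1-\tau_j))$. We construct $f=\sum_jf_j$, convergent in $C^1$, where $f_j$ is smooth with compact support in $V_{\sigma(j)}\cap\{\ell_j>0\}$, so that
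\begin{equation}\label{eq:var}
\text{the total variation of $(f\circ\gamma_j)'$ on $[\tau_j,1-\tau_j]$ exceeds $j/\tau_j$ for every $j$.}
\end{equation}
Take $f_j(y)=\omega^{-3/2}\chi(y)\sin(\omega\langle y,v_j-z_{\sigma(j)}\rangle)$, where $\chi$ is a smooth cut-off function equal to $1$ near $p_j$. As $\omega\to\infty$, the $C^1$ norm of $f_j$ tends to $0$, while the $j$th variation of $f_1+\dots+f_j$ tends to $+\infty$. Each inequality in \eqref{eq:var} is an open condition in the $C^1$ norm, so it persists if the later terms are small enough.

Let $N\subseteq B_R$ and $J$ be as in $(*)$. For $j\in J$ put
\[
\psi_j(y)=M_j\bigl(\ell_j(y)+\delta_j(|y|^2-R^2)\bigr)^+.
\]
Here $\delta_j>0$ is so small that the bracket is positive on the support of $f_j$, and $M_j$ is so large that $\psi_j\pm f_j$ are convex. By $(*)$, the sum $\sum_{j\in J}\psi_j$ is finite on $C\cap N$. It is lsc, and it is a control of $f$ there. Thus $f$ is locally eDC.

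\emph{Step 5: there is no global decomposition.} Suppose that $f=g-h$ on $C$, with $g$ and $h$ finite and convex. Since $f$ is continuous, $\Phi=\cl(g+h)$ satisfies $\Phi+f=2\cl g$ and $\Phi-f=2\cl h$. So $\Phi$ is a control, and after subtracting an affine minorant we may assume $\Phi\geq0$.

Let $\mathcal P$ be the closure of $\{\aff F_j:j\geq0\}$ in the space of $d$-dimensional affine subspaces. It is compact. By \eqref{eq:ball}, $A\cap\inte B_4\subseteq C$ for each $A\in\mathcal P$. Hence
\[
A\mapsto\sup\{\Phi(y):y\in A\cap\inte B_3\}
\]
is finite and lsc on $\mathcal P$. By Baire's theorem it is bounded on a nonempty open subset of $\mathcal P$. This subset contains some $\aff F_i$, and therefore contains $\aff F_j$ for all large $j$ with $\sigma(j)=i$. For these $j$ we have $0\leq\Phi\leq M$ on $[z_i,v_j]$, with $M$ independent of $j$.

The right derivative of $\Phi\circ\gamma_j$ then lies in $[-M/\tau_j,M/\tau_j]$ on $[\tau_j,1-\tau_j]$. Since $(\Phi\pm f)\circ\gamma_j$ are convex, the variation in \eqref{eq:var} is at most $2M/\tau_j$. This is a contradiction for $j>2M$.
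\end{proof}

\begin{example}
For $n\geq3$, the second-order cone $\{(x,t)\in\R^{n-1}\times\R:|x|\leq t\}$ satisfies a). For $m\geq3$, the compact set of real positive semidefinite $m\times m$ matrices of trace one satisfies b). Indeed, for each $t\in\R$, those matrices with range in the span of $e_1$ and $e_2+te_3$ form a two-dimensional face, and two of these faces have an affine hull of dimension four.
\end{example}

\begin{example}\label{ex:body}
Let $C\subseteq\R^3$ be the convex hull of the arcs
\[
a(t)=(t,t^2,0),\qquad b(t)=(3t^2,4t^3,1),\qquad0\leq t\leq1.
\]
For $s\in(0,1)$, the affine function $y-2sx+s^2+(2s^3-s^2)z$ equals $(t-s)^2$ at $a(t)$ and $2(t-s)^2(2t+s)$ at $b(t)$. So $[a(s),b(s)]$ is a face. Two such faces, with $s\neq t$, are coplanar only if $a(s)-a(t)$ and $b(s)-b(t)$ are parallel. This means $3(s+t)^2=4(s^2+st+t^2)$, which forces $s=t$. Hence the convex body $C$ satisfies b).
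\end{example}

\section{Domains with the Hartman property}
\label{sec:5}

We begin with the plane, where no assumption on the set is needed.

\begin{theorem}\label{th:plane}
Every convex set $C\subseteq\R^2$ has the Hartman property.
\end{theorem}
\begin{proof}
Let $w$ be locally majorized. By Theorem \ref{th:major}, it suffices to verify the hypotheses of Lemma \ref{lem:test}. If $\dim C\leq1$, we can take the sets $A_k$ finite. So assume $\dim C=2$.

Call a one-dimensional face of $\cl C$ an edge. An edge is \emph{long} if, for some $i$, it meets both $Q_i$ and the complement of $2Q_i$. The long edges form a locally finite family in $U$. Indeed, given $x\in U$, only finitely many cubes meet a small disc about $x$. So the long edges passing close to $x$ have their length within that disc bounded below, while the boundary of $C$ has finite length there. Consequently, if $\Lambda$ is the union of the long edges, $U\setminus\Lambda$ is open.

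Take increasing compact sets $Z_k$ with union $U\setminus\Lambda$. Take increasing finite sets $S_k\subseteq C$ whose convex hulls cover $C\cap\Lambda$, which is a countable union of intervals. Put
\[
A_k=S_k\cup\{y\in C\cap Z_k:\hp(y)\leq k\}.
\]
The sets $\conv A_k$ are bounded and cover $C$. Every point of their closures is the limit $y$ of a test sequence $(y_m)$ over some $A_k$. It remains to show, for each such sequence, that $y\in U$ and that $\varphi_i(y_m)$ is bounded if $y\in Q_i$. Let $F$ be the face of $\cl C$ with $y\in\ri F$. It contains all the limits $u_l$, and these lie in $U$.

If $F=\cl C$, then $y\in\inte C$, where $\varphi_i$ is continuous. If $F$ is a long edge, then $u_l\notin Z_k$, so $y_m$ eventually lies in the polytope $\conv S_k\subseteq C$. Otherwise $F$ is a point or an edge which is not long. Then $F\subseteq2Q_i$ whenever $F$ meets $Q_i$. Hence $F\subseteq U$, and if $y\in Q_i$, then $\varphi_i(y_m)\leq\max_l\hp(u_{ml})$ for large $m$. This is bounded.
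\end{proof}

Together with Example \ref{ex:body}, this gives the exact dimension threshold.

\begin{corollary}
Every e-convex subset of $\R^n$ has the Hartman property if and only if $n\leq2$. The same equivalence holds for compact convex subsets.
\end{corollary}

We now turn to the converse of Theorem \ref{th:obstruction}. A \emph{pencil} is an infinite family $\Sigma$ of faces for which there is a linear subspace $L_\Sigma\subseteq\R^{n+1}$, its \emph{axis}, of codimension one in $W_F$ for every $F\in\Sigma$. For example, the edges in a pencil lie on concurrent or parallel lines. Two members of a pencil are never skew. The axis misses $\ri F$ for every $F\in\Sigma$, since a point of $C\cap L_\Sigma$ belongs to all members.

\begin{lemma}\label{lem:pencils}
Let $C$ be semialgebraic, with no uncountable family of pairwise skew faces. Then all but finitely many of its compact faces can be partitioned into finitely many semialgebraic pencils.
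\end{lemma}
\begin{proof}
Partition the spans of the compact $d$-dimensional faces into finitely many connected semialgebraic analytic manifolds. Let $\Sigma$ be one of positive dimension. The condition $\dim(W+W')\leq d+2$, which says that two faces are not skew, is given by analytic equations.

Suppose that $\Sigma$ contains a skew pair. The members which are skew to no other member then lie in a closed nowhere dense set. For each of the remaining members, those not skew to it also form a closed nowhere dense set. By Baire's theorem, a maximal pairwise skew family among the remaining members is uncountable. This is excluded.

So any two distinct members of $\Sigma$ meet in dimension $d$. Take two of them, $W$ and $W'$, and put $L=W\cap W'$. A member $W''$ not containing $L$ is spanned by $W''\cap W$ and $W''\cap W'$, so it lies in $W+W'$. If such a $W''$ exists, each member containing $L$ is spanned by $L$ and its intersection with $W''$, so it lies in $W+W'$ too. The $(d+1)$-dimensional convex set $C\cap(W+W')$ would then have uncountably many $d$-dimensional faces, which is impossible. Thus $L$ is an axis of $\Sigma$.
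\end{proof}

Suppose next that $C$ is defined by finitely many inequalities $g_j\leq0$ or $g_j<0$, with $g_j$ convex polynomials. A convex polynomial which is constant on a segment is constant on the line through it, and hence on all parallel lines \cite[Sect.~8]{R1970}. Let $T_x$ be the space of directions along which all the $g_j$ vanishing at $x\in C$ are constant. It follows that
\begin{equation}\label{eq:cyl}
\aff F_x=x+T_x,\qquad C+T_x\text{ coincides with $C$ near $x$}.
\end{equation}
Only finitely many spaces $T_x$ occur.

\begin{lemma}\label{lem:poly}
If $C$ is compact and defined by finitely many convex polynomial inequalities, then every locally majorized function on $C$ has a finite convex majorant.
\end{lemma}
\begin{proof}
Let $N$ be an open convex neighbourhood of $x\in C$, and let $0\leq\varphi\in\E(C\cap N)$. By compactness, it suffices to find a nonnegative finite convex function on $C$ which majorizes $\varphi$ near $x$. We use downward induction on $\dim F_x$.

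Assume that $x$ is the origin of $\R^n$, and let $\pi$ be the orthogonal projection of $\R^n$ onto $T_x^\perp$. By \eqref{eq:cyl}, there are $r>0$ and a polytope $R$, which is a neighbourhood of $0$ in $T_x$, such that $\pi u+R\subseteq C\cap N$ whenever $u\in C$ and $|\pi u|\leq r$. For these $u$ put $\psi(u)=\max_{e\in R}\varphi(\pi u+e)$. This function is finite and convex, and $\varphi\leq\psi$ near $0$.

The set $G=\conv\{u\in C:|\pi u|\geq r\}$ is compact and misses $F_x$. If it is empty, as happens when $F_x=C$, we are done. Otherwise choose $t_0\in(0,1/2)$ with $t_0G\subseteq N$. The face of each point of $t_0G$ strictly contains $F_x$. By induction and compactness, some finite convex $\Theta\geq0$ on $C$ majorizes $\varphi$ near $t_0G$. Put $M=\Theta+\psi$ where $|\pi u|<r$, and $M=\Theta$ elsewhere on $C$.

Consider a convex combination $y=\sum_l\lambda_lu_l$ of points of $C$. Write it as $(1-t)y'+tv$, where $y'$ averages the points with $|\pi u_l|<r$ and $v\in G$ averages the others. Since $F_x$ is a face missing $G$, compactness shows that $t\to0$ and $y'\to0$ as $y\to0$, uniformly over all such combinations. Thus, for $y$ near $0$, we have $t\leq t_0$, and $y''=(1-t_0)y'+t_0v$ is near $t_0G$. As $y=(1-t/t_0)y'+(t/t_0)y''$,
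\[
\varphi(y)\leq\psi(y')+\frac{t}{t_0}\Theta(y'')\leq\psi(y')+\Theta(y')+t\Theta(v)\leq2\sum_l\lambda_lM(u_l).
\]
So twice the convex envelope of $M$ majorizes $\varphi$ near $0$.
\end{proof}

\begin{theorem}\label{th:class}
Let $C$ be convex and semialgebraic. Assume one of the following:
\begin{enumerate}
\item[A)] $C$ has only finitely many faces of dimension at least three, which is always so if $\dim C\leq4$;
\item[B)] $C$ is the solution set of finitely many weak or strict convex polynomial inequalities.
\end{enumerate}
Then the following statements are equivalent:
\begin{enumerate}
\item[i)] $C$ has the Hartman property.
\item[ii)] Every $f\in C^1(\R^n)$ which is locally eDC on $C$ is a difference of two finite convex functions on $C$.
\item[iii)] $C$ has finitely many noncompact faces and no infinite family of pairwise skew faces.
\end{enumerate}
Under B), the condition on skew faces is automatically satisfied.
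\end{theorem}
\begin{proof}
The faces of dimension $\dim C-1$ form a countable semialgebraic family, hence a finite one. This justifies the remark in A). The last assertion follows from \eqref{eq:cyl}, since parallel faces are not skew.

$i)\Rightarrow ii)$ is immediate.

$ii)\Rightarrow iii)$ By Theorem \ref{th:obstruction}, the noncompact faces form a countable, hence finite, family, and Lemma \ref{lem:pencils} applies. A pairwise skew family has at most one member in each pencil, so it is finite.

$iii)\Rightarrow i)$ By Lemma \ref{lem:pencils}, apart from finitely many \emph{exceptional} faces, the faces of $C$ are compact and are partitioned into finitely many semialgebraic pencils. For each such pencil $\Sigma$, let $X_\Sigma$ be the union of its members minus $L_\Sigma$. A point $u\in X_\Sigma$ lies in exactly one member, namely
\[
F_\Sigma(u)=C\cap(L_\Sigma+\R u).
\]
Let $w$ be locally majorized. We verify the hypotheses of Lemma \ref{lem:test}; Theorem \ref{th:major} then gives $i)$.

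Cover $C$ by countably many compact subsets $E$, called \emph{pieces}, with these properties:
\begin{enumerate}
\item[P1)] $E$ is contained in or disjoint from each exceptional face, each $L_\Sigma$ and each $X_\Sigma$.
\item[P2)] If $E\subseteq X_\Sigma$, then $Y_\Sigma(E)=\bigcup_{u\in E}F_\Sigma(u)$ is compact.
\item[P3)] $\hp$ is bounded on $E$.
\end{enumerate}
To obtain them, apply Hardt's theorem to the projections $\{(u,z):z\in F_\Sigma(u)\}\to X_\Sigma$, whose fibres are compact. This yields a finite semialgebraic partition of $C$ such that every compact subset of a member satisfies P1) and P2). Exhaust each member by compact sets and intersect with the sublevel sets of $\hp$. All three properties pass to compact subsets, so the pieces may be subdivided further below. After that subdivision, let $A_k$ be the union of the first $k$ pieces. Then $\conv A_k$ is a compact subset of $C$.

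Consider a test sequence $y_m=\sum_l\lambda_{ml}u_{ml}\to y\in Q_i$ over $A_k$. Passing to a subsequence, each $u_{ml}$ lies in a fixed piece $E_l$. Every limit $u_l$ belongs to $F=F_y$. We must bound $\varphi_i(y_m)$.

If $F$ is exceptional, then $y_m\in F$ by P1), and $\varphi_i$ is continuous relative to $F$ at $y\in\ri F$. So suppose that $F$ belongs to a pencil $\Sigma$, with axis $L$. By P1), each $E_l$ lies in $L$ or in $X_\Sigma$.

\emph{Case B).} For integers $r\geq1$, let $C_r$ be obtained by adding the inequality $|x|^2\leq r$ and replacing each strict inequality $g_j<0$ by $g_j\leq-1/r$. By Lemma \ref{lem:poly}, after taking the lsc hull, $\hp$ has a majorant $\Theta_r\in\E(C_r)$ on each nonempty $C_r$. For a compact $Z\subseteq C$, let $r(Z)$ be the least $r$ such that $C_r$ is a neighbourhood of $Z$ in $C$. We subdivide the pieces beforehand so that, if $E\subseteq X_\Sigma$, then $\Theta_r$ is bounded on $E\cap C_r$ for all $r\leq r(Y_\Sigma(E))$. This is possible because only finitely many $r$ are involved for each piece, and each $E\setminus C_r$ is $\sigma$-compact.

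By \eqref{eq:cyl}, $\Sigma$ contains two distinct parallel faces, so $L$ misses $C$. Hence $E_l\subseteq X_\Sigma$ and $F\subseteq Y_\Sigma(E_l)$ for all $l$. With $r=r(F)$, the points $u_{ml}$ eventually lie in $C_r$. Then $\varphi_i(y_m)\leq\max_l\Theta_r(u_{ml})$, which is bounded.

\emph{Case A).} Every face $F'$ in a pencil has dimension at most two. We attach to it polytopes $P_i(F')\subseteq F'$ of the same dimension. If $\dim F'\leq1$, put $P_i(F')=F'$. If $\dim F'=2$, let $P_i(F')$ be the convex hull of three affinely independent extreme points of $F'$ and of the sets $F'\cap H$, where $H$ runs over the facet hyperplanes of $Q_i$ not containing $F'$. This is a polygon with vertices on the relative boundary of $F'$. By semialgebraic selection, for fixed $i$ and $\Sigma$ we can write
\[
P_i(F')=\conv\{p_1(F'),\dots,p_N(F')\}
\]
with semialgebraic maps $p_r$, repetitions being allowed.

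We subdivide the pieces beforehand so that the following holds.
\begin{enumerate}
\item[P4)] If $E\subseteq X_\Sigma$ and $Q_i$ meets $Y_\Sigma(E)$, then the maps $u\mapsto p_r(F_\Sigma(u))$ are continuous on $E$, and $\hp$ is bounded on $\bigcup_{u\in E}P_i(F_\Sigma(u))$.
\end{enumerate}
By P2), only finitely many $i$ are involved for each piece. Continuity is obtained from a finite semialgebraic partition, whose members are $\sigma$-compact. The supremum of $\hp$ on $P_i(F_\Sigma(u))$ is then a finite lsc function of $u$, and we take its sublevel sets.

Put $P=P_i(F)$. We first prove the following claim.
\begin{quote}
If convex combinations $c_m=\sum_l\mu_{ml}u_{ml}$, with convergent weights, tend to a point $c\in\ri P\cap2Q_i$, then $\varphi_i(c_m)$ is bounded.
\end{quote}
Write $c=\sum_r\beta_rp_r(F)$, a convex combination with all $\beta_r>0$. Since $c\notin L$, the set $I=\{l:u_l\notin L\}$ is nonempty. For $l\in I$ put
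\[
F_{ml}=F_\Sigma(u_{ml}),\qquad c_{ml}=\sum_r\beta_rp_r(F_{ml}).
\]
Property P4) applies to $E_l$ and gives $c_{ml}\to c$. For large $m$ we thus have $W_{F_{ml}}=L\oplus\R c_{ml}$, so $u_{ml}\in a_{ml}c_{ml}+L$ for some $a_{ml}\in\R$. Projecting onto $L^\perp$ shows that $a_{ml}\to a_l$, where $u_l\in a_lc+L$. Here $a_l>0$, because $u_l\notin L$ and $L$ misses $\ri F$.

Put $\nu_{ml}=\mu_{ml}a_{ml}$ and $\nu_m=\sum_{l\in I}\nu_{ml}$. The vector $e_m=c_m-\sum_{l\in I}\nu_{ml}c_{ml}$ belongs to $L$. Projecting onto $L^\perp$ gives $\nu_m\to1$, and therefore $e_m\to0$. Moreover,
\[
c_m=\sum_{l\in I}\nu_{ml}\,(c_{ml}+e_m/\nu_m).
\]
Choose a basis of $W_F$ among the $p_r(F)$. For large $m$, the corresponding $p_r(F_{ml})$ form a basis of $W_{F_{ml}}\supseteq L$, in which the coordinates of $e_m$ tend to zero. Since all $\beta_r>0$, the vector $c_{ml}+e_m/\nu_m$ is eventually a positive multiple of a point $c'_{ml}\in P_i(F_{ml})$, and $c'_{ml}\to c$. Thus $c_m$ is a convex combination of the points $c'_{ml}\in2Q_i$, and P4) proves the claim.

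If $y\in\ri P$, apply the claim to $c_m=y_m$. Otherwise $\dim F=2$. Then there is a side of $P$, on a line $\Delta$, such that $y$ lies in the closed half-plane $H^+\subseteq\aff F$ bounded by $\Delta$ and opposite to $P$. As $y\in\ri F$, the line $\Delta$ meets $\ri F$. So $F\cap\Delta$ is exactly that side of $P$. The convex set $F\cap\ri H^+$ misses $P$, and hence misses all facet hyperplanes of $Q_i$, none of which contains $F$. Its closure is $F\cap H^+$, which contains $y\in Q_i$. Therefore
\[
F\cap H^+\subseteq\cl Q_i\subseteq2Q_i.
\]
Let $J=\{l:u_l\in H^+\}$, which is nonempty. By P3), $\varphi_i(u_{ml})$ is bounded for $l\in J$. If $J$ contains every index, we are done.

Otherwise, multiply the weights $\lambda_{ml}$ with $l\in J$ by a factor $\theta\in(0,1]$ and normalize, obtaining a convex combination $c_m$. As $\theta$ decreases from $1$ to $0$, its limit moves along a segment in $\ri F$ from $y$ towards a point of $F\setminus H^+$. It crosses $\Delta$ in the relative interior of the side $F\cap\Delta$. Just after the crossing it lies in $\ri P\cap2Q_i$. For such a $\theta$ the claim bounds $\varphi_i(c_m)$. Since $y_m$ is a convex combination of $c_m$ and the $u_{ml}$ with $l\in J$, the sequence $\varphi_i(y_m)$ is bounded.
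\end{proof}

\begin{remark}
In $\R^3$ the theorem has a simple reading. A compact convex semialgebraic set has the Hartman property exactly when its one-dimensional faces can be divided into finitely many families, each lying on concurrent or parallel lines.
\end{remark}

\begin{corollary}
A closed convex semialgebraic cone, of any dimension, has the Hartman property if and only if it is polyhedral.
\end{corollary}
\begin{proof}
Polyhedra satisfy B) and $iii)$ in Theorem \ref{th:class}. A closed convex cone which is not polyhedral has infinitely many faces \cite[Th.~19.1]{R1970}. If it is semialgebraic, it has uncountably many. At most one of them is compact, so Theorem \ref{th:obstruction} applies.
\end{proof}

Our last example shows that the bound $\dim C\leq4$ in Theorem \ref{th:class} cannot be raised.

\begin{example}\label{ex:five}
Let $C=D\times K\subseteq\R^5$, where
\[
D=\{(a,b):a^2\leq b\leq1\},\qquad
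K=\{(z,\xi,\zeta):|z|\leq1,\ 0\leq\zeta\leq1,\ \xi^2\leq(1-z^2)\zeta\}.
\]
The function $\sqrt{(1-z^2)\zeta}$ is concave on $[-1,1]\times[0,1]$ and strictly concave in its interior. So $D$ and $K$ are compact convex semialgebraic sets, each with finitely many faces other than points. The faces of $C$ are products of faces and have finitely many direction spaces. Hence $C$ satisfies $iii)$.

Let $(r_i)_{i\geq1}$ be dense in $(-1,1)$. Choose $t_{ij}\in(-1,1)\setminus\{r_i\}$ with $t_{ij}\to r_i$ as $j\to\infty$, and define the affine functions
\[
\ell_{ij}=\frac98(2i\xi-i^2\zeta)-\frac{b-2t_{ij}a+t_{ij}^2}{(t_{ij}-r_i)^2}.
\]
The quotient is nonnegative on $D$ and equals $1$ at $(r_i,r_i^2)$. At every other point of $D$ it tends to $+\infty$ with $j$. At each point of $K$, the quantity $2i\xi-i^2\zeta$ is at most $1-z^2$, and it is nonpositive for large $i$. Hence only finitely many $\ell_{ij}$ are positive at any given point of $C$ with $z>1/3$. So $\varphi=\sup_{i,j}j\,\ell_{ij}^+$ belongs to $\E(C\cap\{z>1/3\})$. The function $w$ equal to $\varphi$ where $z>2/5$, and to $0$ elsewhere, is lsc and locally majorized on $C$.

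If $w$ had a finite convex majorant, it would have one $\Theta\in\E(C)$. By Baire's theorem, $\Theta(t,t^2,1,0,0)$ is bounded for $t$ in some open interval, which contains some $r_i$. Then $\Theta$ is bounded, as $j\to\infty$, on the midpoints of
\[
(t_{ij},t_{ij}^2,1,0,0)\quad\text{and}\quad(r_i,r_i^2,0,1/i,1/i^2).
\]
At these midpoints $z=1/2$ and $\ell_{ij}=1/16$, so $w\geq j/16$. This contradiction and Theorem \ref{th:major} show that $C$ does not have the Hartman property.
\end{example}

\section{Conclusions and future research}
\label{sec:6}

Admitting lower semicontinuous or evenly convex components changes the passage from local to global DC decompositions. That passage remains valid on all planar convex sets, and on all compact sets defined by finitely many convex polynomial inequalities. On a second-order cone of dimension at least three, however, a $C^1$ objective can have an eDC decomposition near every feasible point and none on the feasible set. The global optimality conditions of \cite{HU1989,FV2025} cannot then be formulated for it.

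Theorem \ref{th:major} characterizes the Hartman property for every convex set, but the facial characterization in Theorem \ref{th:class} needs assumption A) or B). Example \ref{ex:five} shows that a classification of all semialgebraic domains must involve a further obstruction, and we leave it open. We also do not know whether the two obstructions of Theorem \ref{th:obstruction} are the only ones for closed convex subsets of $\R^3$ which are not semialgebraic.

\end{document}
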